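# Exponentially Small Exact P-values using a Markov Chain Started at the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain Monte Carlo tests can be made valid without any knowledge of mixing, but the standard constructions need at least $1/\alpha$ steps to reject at level $\alpha$. We study a test that starts the chain at the observation, confines it to a level set of the test statistic, and lowers the level in stages. Its p-value is valid for every reversible chain, statistic and stopping rule. The main theorem shows that this p-value attains, to first order in the exponent, the tail bounds implied by the spectral gap and the log-Sobolev constant of the chain. The number of steps is proportional to the standard spectral-profile bound on the time needed to draw *one* null sample. The confined chains need not mix, and not knowing the constants costs only logarithmic factors. When the confined chains do mix, the test also reproduces the exact test. Both cost bounds are of optimal order. In an example, the test takes nearly linear time, while every valid procedure that uses only the observed value of the statistic takes exponential time.

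## 1 Introduction

Many null distributions are accessible only through a Markov chain. Besag and Clifford (1989) showed how to obtain a valid p-value from such a chain however slowly it mixes; see Howes (2023) for a review and Barber and Ramdas (2026) for recent extensions. Their p-value is a rank, so after $T$ steps it is at least $1/(T+1)$. The outlier test of Chikina, Frieze and Pegden (2017) has a floor of order $T^{-1/2}$, and the e-values of Dombowsky, Engelhardt and Ramdas (2026) are at most $T+1$. These floors are a serious obstacle in multiple testing. Harrison (2012) removed the floor for importance sampling by including the weight of the observed data. His method needs a proposal distribution that already covers the rejection region and whose density can be evaluated. He left open how far the observation can help more elaborate sequential methods.

The usual sequential approach to a tiny p-value climbs toward the observed statistic through nested level sets (Fowlie, Hoof and Handley, 2022; Golikov et al., 2026). The output is an estimate, with no guarantee on the type I error. It is accurate only if the sampler finds the important parts of each level set, which can be exponentially hard even when the null chain mixes rapidly. The observation, however, already lies in the tail. We show that descending from it gives exact validity and also gives power under assumptions on the null chain alone.

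Let $X$ be the observation, $P$ its null distribution and $t$ a test statistic. The target p-value is $p(X)$, where $p(x)\triangleq P(t\ge t(x))$. Suppose that we can simulate a kernel $K$ that is reversible with respect to $P$, and call one draw from $K$ a *step*. Before seeing $X$, fix an integer $n\geq1$ and increasing levels $u_k$, for example $u_k=kh$ for $k\in\mathbb Z$. Let $A_k\triangleq\{t\ge u_k\}$. The *confined chain* $K_k$ follows $K$, except that it stays put whenever $K$ would leave $A_k$. Begin with $Z=X$ at the level $k$ for which $u_k\le t(X)<u_{k+1}$, and repeat the following.

1. Draw $J$ uniformly from $\{1,\dots,n\}$ and set $\xi_J=Z$. Run $K_k$ from $Z$ to generate $\xi_{J+1},\dots,\xi_n$. Independently, run $K_k$ from $Z$ to generate $\xi_{J-1},\dots,\xi_0$.
2. Record
$$r_k\triangleq\frac1n\sum_{i=1}^n\mathbb 1\bigl\{t(\xi_i)\ge\min(t(X),u_{k+1})\bigr\}.$$
3. Set $Y_k\triangleq\xi_0$ and move to level $k-1$ with $Z=Y_k$.

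We call this a *descent*. Each level takes $n$ steps. The reported p-value $p_*$ is the product of the $r_k$ recorded so far. With a single level at $-\infty$, this is the serial test of Besag and Clifford.

We prove that $p_*$ is always valid, and then that it is very small whenever concentration of measure says that $p(X)$ is. Suppose $K$ has spectral gap $\gamma$ and log-Sobolev constant $\rho$, and the mean squared change of $t$ in one step is at most $v$. If $t(x)$ exceeds its null mean by $\sigma$, classical inequalities bound $p(x)$ by roughly $e^{-L}$, where
$$L\triangleq\max\bigl\{2\sigma\sqrt{\gamma/v},\ \rho\sigma^2/v\bigr\}\tag{1}$$
(Gromov and Milman, 1983; Aida and Stroock, 1994; Boucheron, Lugosi and Massart, 2013). To use these inequalities one must first prove bounds on the constants, which is out of reach for many chains in use. A descent reaches $p_*\le Ce^{-(1-\varepsilon)L}$ with no such proof. The number of steps is of order at most
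$$\min\Bigl\{\gamma^{-1}\log\tfrac1{P(x)},\ \rho^{-1}\log\log\tfrac1{P(x)}\Bigr\},$$
the familiar bound on the time for the chain to forget $x$. A rank test needs $e^{(1-\varepsilon)L}/C$ steps to report the same p-value.

The sampling scheme is essentially the reverse form of Neal's (2005) linked importance sampling, with indicator functions as bridges. Reverse runs from an exact draw are known to give conservative bounds on normalizing constants through Markov's inequality (Jarzynski, 1997; Grosse, Ancha and Roy, 2016). In particular, Neal's identity yields a conservative test when the threshold for $t$ is fixed in advance. What is new here is the exact null distribution of $p_*$ and, above all, the analysis of power. The accuracy guarantees that we know for annealing and splitting require the intermediate chains to sample their targets at least approximately, even when the mixing assumptions are weakened (Huang et al., 2024). Our main theorem does not.

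## 2 Main results

Let $P$ be a probability distribution on a standard Borel space $S$, let $t:S\to\mathbb R$ be measurable, and let $K$ be $P$-reversible. The levels are strictly increasing, and the intervals $[u_k,u_{k+1})$ cover $\mathbb R$. A lowest level equals $-\infty$, and a highest level has $u_{k+1}=\infty$. We extend $K_k$ to be the identity off $A_k$, so that it is $P$-reversible, and write $\pi_k\triangleq P(\cdot\mid A_k)$.

To describe the null distribution exactly, let $U$ be an independent uniform variable on $(0,1)$. Let $W_k$ be the value of $p_*$ after level $k$, modified so that in the first factor each $\xi_i$ with $t(\xi_i)=t(X)$ is counted with weight $U$.

**Theorem 1.** *Let $X\sim P$. Conditionally on $X\in A_k$, the variables $Y_k$ and $W_k$ are independent, $Y_k\sim\pi_k$, and $W_k$ is uniform on $(0,1)$. Moreover, $\Pr(p_*\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$, whatever rule is used to stop the descent.*

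We now define the quantities that govern power. Norms are in $L^2(P)$, and
$$\mathcal E(g)\triangleq\tfrac12\iint\{g(y)-g(z)\}^2P(dy)K(y,dz).$$
The constants $\gamma$ and $\rho$ are the largest for which $\gamma\operatorname{Var}(g)\le\mathcal E(g)$ and $\rho\operatorname{Ent}(g^2)\le\mathcal E(g)$ for all $g$, where $\operatorname{Ent}(g^2)\triangleq\int g^2\log(g^2/\|g\|^2)\,dP$. The *escape rate* of a set $B$ is
$$\lambda(B)\triangleq\inf\{\mathcal E(g):\|g\|=1,\ g=0\text{ off }B\}.$$
The Cauchy–Schwarz and Jensen inequalities give
$$\lambda(B)\ge\max\bigl\{\gamma(1-P(B)),\ \rho\log(1/P(B))\bigr\}.\tag{2}$$
Write $\lambda(u)\triangleq\lambda(\{t>u\})$ and $\Lambda(a)\triangleq\inf\{\lambda(B):P(B)\le a\}$. The roughness of the statistic is measured by
$$v(u)\triangleq\sup_y\int\bigl(\min\{t(y),u\}-t(z)\bigr)_+^2\,K(y,dz),\qquad v\triangleq v(\infty).$$
For a distribution $\mu$ with density $f=d\mu/dP$, put
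$$\tau(\mu)\triangleq\frac1{\Lambda(1/2)}+\sum_{i\ge1}\frac{\mu(f>4^i)}{\Lambda(2\cdot4^{-i})}.$$
Write $\tau(x)$ when $\mu$ is the point mass at an atom $x$. With $D\triangleq\log(1/P(x))$, (2) gives
$$\tau(x)\le\min\bigl\{2\gamma^{-1}(1+D),\ 3\rho^{-1}(1+\log(1+D))\bigr\}.\tag{3}$$
For finite chains, $\tau(x)$ is at most a universal multiple of the spectral-profile mixing bound of Goel, Montenegro and Tetali (2006). That bound is within a factor $O(\log\log(1/\min_yP(y)))$ of the true uniform mixing time of the continuous-time chain (Kozma, 2007). In this sense $\tau(x)$ is the cost of one null sample.

**Theorem 2.** *Let $u_0<\dots<u_m$, $m\ge1$, be consecutive levels with $P(t>u_0)\le1/2$. Let $X\sim\mu$, where $\mu\ll P$ and $\mu(A_m)=1$. Let $b\ge1$, and let $b_0,\dots,b_{m-1}\in[0,b]$ satisfy*
$$b_k^2\,v(u_{k+1})\le(u_{k+1}-u_k)^2\lambda(u_k).$$
*If $mn\ge e^{2b}\tau(\mu)$, then for every $\beta\in(0,1)$, with probability at least $1-\beta$,*
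$$\prod_{k=0}^{m-1}r_k\le\Bigl(\frac{230\,b^2}{\beta}\Bigr)^m\exp\Bigl(-2\sum_{k=0}^{m-1}b_k\Bigr).$$

The condition on the budget involves only the *total* number of steps, $mn$. The confined chains may even be reducible. For evenly spaced levels, the sum becomes an integral.

**Corollary 3.** *For all $\varepsilon,\beta\in(0,1)$ there is a constant $C=C(\varepsilon,\beta)$ with the following property. Let $S$ be finite and $K$ irreducible. Let $x\in S$ and $s=t(x)$, and let $u_*<s$ satisfy $P(t>u_*)\le1/2$. Let $\kappa:[u_*,s]\to[0,\infty)$ be nondecreasing and concave, with $\kappa(u)^2v(s)\le\lambda(u)$. Then there are integer powers of two, $h$ and $n$, such that the descent from $x$ with levels $h\mathbb Z$ achieves*
$$p_*\le C\exp\Bigl(-(1-\varepsilon)\,2\int_{u_*}^s\kappa(u)\,du\Bigr)$$
*within $C\tau(x)$ steps, with probability at least $1-\beta$.*

**Corollary 4.** *Let $S$ be finite, $K$ irreducible and $\sigma\triangleq t(x)-\int t\,dP>0$. The conclusion of Corollary 3 holds with the bound $p_*\le Ce^{-(1-\varepsilon)L}$, where $L$ is given by (1).*

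The two terms in (1) are sharp to first order for slowly decaying geometric tails and for moderate binomial deviations, respectively. A valid p-value cannot typically be much smaller than the true one, so $1-\varepsilon$ cannot be replaced by a constant larger than one. Section 3 removes the need to know $h$ and $n$.

The proof of Theorem 2 combines two known ideas. A Markov chain dissipates little entropy on average, even if it has not mixed (Balasubramanian et al., 2022; Liu et al., 2024). Functions of low energy decay exponentially into a region with a high escape rate (Agmon, 1982). We show that, at every level, either the confined chain spends most of its time below the next level up or it dissipates entropy. The entropy is weighted so that the total available for all levels together is at most $4\tau(\mu)$.

When the confined chains do mix, the same procedure recovers the exact test.

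**Theorem 5.** *Let $u_0=-\infty$, $s\in(u_{m-1},u_m]$ and $\alpha\triangleq P(t\ge s)>0$. For $0\le k<m$, let $\gamma_k$ be the spectral gap of $K_k$ on $L^2(\pi_k)$ and let $q_k\triangleq\pi_k(t\ge\min\{u_{k+1},s\})$. Put*
$$\delta\triangleq\frac6n\sum_{k=0}^{m-1}\frac1{\gamma_kq_k^3}.$$
*If $X\sim P$ and the descent is completed, then for every $\beta\in(0,1)$,*
$$\Pr\Bigl(p_*>\alpha\exp\bigl(\delta+\sqrt{2\delta/\beta}\bigr)\Bigm|t(X)\ge s\Bigr)\le\beta.$$

Suppose that $u_m$ is the highest level, that $\gamma_k\ge\bar\gamma$, and that $q_k\in[1/5,1/2]$. Let $1\le c\le\log(1/\alpha)$. Then $O(\log^2(1/\alpha)/(c\bar\gamma))$ steps suffice for the descent at level $e^c\alpha$ to confirm at least half of the rejections of the exact level-$\alpha$ test. The square of the logarithm is familiar from nested sampling estimates (Fowlie et al., 2022). Here it comes with exact validity.

Neither cost can be improved in general. Consider any randomized procedure that knows $S$ and $t$, observes $X$, and learns about $(P,K)$ through at most $T$ draws from $K$ at adaptively chosen states. Say that it has *level $\alpha$* if it rejects with probability at most $\alpha$ for every reversible pair $(P,K)$ on $S$ when $X\sim P$.

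**Theorem 6.** *Let $m\ge1$, $0<\bar\gamma\le1/16$, $S=\{0,\dots,m\}$ and $t(i)=i$. There is a reversible pair with $P(i)\propto4^{-i}$ and $v=4\bar\gamma$ such that, for $s=m$ and the levels $-\infty,1,\dots,m$, all $\gamma_k\ge\bar\gamma$ and all $q_k\in[1/5,1/4]$. Any level-$\alpha$ procedure that rejects $X=m$ with probability at least $1/2$ for this pair satisfies*
$$T\ge\frac{\log(1/(8\alpha))}{20\bar\gamma}\qquad\text{and}\qquad\log\frac{8\alpha}{p(m)}\ge\min\Bigl\{\frac m3,\ \frac{m^2}{16\bar\gamma T}\Bigr\}.$$

In this example $L\ge m-1/3$ and $\tau(m)=O(m/\bar\gamma)$. The first inequality therefore shows that order $\tau(m)$ steps are needed to reach any level $e^{-cL}$ with fixed $c>0$. The second matches the cost given by Theorem 5. Appendix A proves all of these results.

## 3 Practical considerations

Validity does not depend on $h$ or $n$, but power does. The proof of Corollary 3 takes $h$ to be a large multiple of $1/\kappa(s)$ and spreads a budget of order $\tau(x)$ evenly over the levels. These quantities will usually be unknown. Let $p_*^{ij}$ come from a descent with $n=2^i$ and $h=2^j$, and define
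$$w_{ij}\triangleq\frac1{4(1+i)^2(1+|j|)^2},\qquad p_{**}\triangleq\inf_{i\ge0,\ j\in\mathbb Z}\ \frac{p_*^{ij}}{w_{ij}},$$
where a descent that has not been started reports $1$. The weights sum to less than one. By Theorem 1 and a union bound, $p_{**}$ is valid however the computing time is allocated, even if the allocation depends on the data.

If descent $(i,j)$ receives a fraction $w_{ij}$ of the steps, then Corollaries 3 and 4 hold for $p_{**}$, with the p-value and the cost each multiplied by $O((1+\log n)^2(1+|\log h|)^2)$. This is a single procedure, with no tuning parameters, for all chains and statistics.

Since $p_*$ can only decrease, a descent can be monitored and then abandoned or resumed at will. Taking $R$ times the smallest of $R$ independent copies preserves validity and reduces the failure probability in the corollaries from $\beta$ to $\beta^R$. Theorem 1 also allows $n$ to vary between levels, and it allows levels chosen from a pilot run that is independent of $X$. In conditional inference, all choices may depend on the conditioning statistic.

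Our constants are far from practical. In particular, $C(\varepsilon,\beta)$ is exponential in $\varepsilon^{-1}\log(1/(\varepsilon\beta))$. The constants enter only the guarantee of power, and are never used in computing $p_*$.

## 4 Applications

### 4.1 Multiple randomization tests

Let $P$ be uniform on a product of $d$ sets, each with at most $R$ points, and let $K$ resample a randomly chosen coordinate. This covers sign-flip tests. It also covers the spike-timing tests in Harrison (2012), where the coordinates are time windows. Here $\gamma=1/d$ and $\rho\ge1/\{d(2+\log R)\}$, with $\rho=1/(2d)$ for $R=2$ (Diaconis and Saloff-Coste, 1996). Let
$$V\triangleq\sup_y\sum_{j=1}^d\mathrm E\bigl(t(y)-t(y^{(j)})\bigr)_+^2,$$
where $y^{(j)}$ is $y$ with coordinate $j$ resampled. Then $v=V/d$, and Corollary 4 applies with
$$L\ge\max\Bigl\{\frac{2\sigma}{\sqrt V},\ \frac{\sigma^2}{(2+\log R)V}\Bigr\}.$$
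For fixed $R$, the cost is $O(d\log d)$ steps per test. This bound does not grow with the number of hypotheses in a Bonferroni correction. No proposal has to be designed for the statistic, and no bound on $V$ has to be proved.

### 4.2 Maximum statistics

The level sets of a maximum consist of several nearly disconnected pieces, so Theorem 5 is of no use. Corollary 3 can still give the exponent of the true p-value. Let $P$ be uniform on binary $M\times d$ matrices with $M\ge2$, and let $K$ resample a random entry. Let $t$ be the largest row sum minus $d/2$.

**Proposition 7.** *Let $d\to\infty$, and let $t(x)=s>0$ satisfy $s/d\to0$, $\ell\triangleq2s^2/d\to\infty$ and $\limsup(\log M)/\ell<1$. Fix $\varepsilon,\beta\in(0,1)$. For all large $d$, the chain confined to $\{t\ge s\}$ has spectral gap at most $4p(x)$. Nevertheless, a suitable descent achieves $p_*\le p(x)^{1-\varepsilon}$ within $O(Md\log(Md))$ steps, with probability at least $1-\beta$.*

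The confined chain thus relaxes no faster than direct sampling would hit the tail, while the descent takes nearly linear time.

### 4.3 A hidden peak

Harrison (2012) stressed that a valid p-value benefits from looking at $X$ itself, beyond the value $t(X)$. The benefit can be exponential. Let $P$ be uniform on $\{0,1\}^d$, let $K$ resample a random coordinate, and put
$$t_z(y)\triangleq\bigl(d/4-\|y-z\|_1\bigr)_+.$$
The statistic is available only as a black box, and $X=z$ is observed.

**Proposition 8.** *For large $d$, one choice of $h$ and $n$ gives, for every $z$, a descent that rejects at level $e^{-d/20}$ with probability at least $0.99$ after $O(d\log d)$ evaluations of the statistic. On the other hand:*

*(a) Suppose a procedure sees only $t(X)$, evaluates $t$ at most $T$ times, and has level $\alpha$ under $P$ for every statistic. For some $z$, it rejects with probability at most $Te^{-d/8}+2e(T+1)\alpha$.*

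*(b) Suppose a proposal mass function $Q$ is computed without $X$, from at most $T$ evaluations of $t$. For some $z$, Harrison's corrected p-value $\widehat p_*$ with $N$ importance samples is at most $\alpha$ with probability at most $Te^{-d/8}+(N+1)\alpha$.*

Part (a) applies to every splitting or annealing method that climbs toward $t(X)$, however it is corrected to be valid. Appendix B proves both propositions.

## 5 Discussion

Under the null hypothesis, the observation is an exact draw from each level set that contains it, conditionally on lying there. Producing such a draw is the hard part of rare-event simulation. A test can therefore be much cheaper than an approximation of the p-value: one needs only to leave the tail and record how quickly the level sets grow along the way.

The descent sees only the part of the tail that it passes through. Without mixing of the confined chains, $p_*$ may be much larger than $p(X)$, and Theorem 2 claims only the exponent determined by the escape rates. That theorem also measures the roughness of $t$ by a supremum, which is pessimistic for some statistics. The lower bounds concern procedures that learn about $P$ only through $K$.

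Two questions seem worth pursuing. One is whether a procedure with the same guarantees can be invariant under increasing transformations of $t$. The other is whether a single descent can serve a whole parametric family, as a single importance sample does in Harrison's confidence intervals.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Suppose first that there is a highest level, and use downward induction on $k$. Define $(Z,V)\triangleq(Y_{k+1},W_{k+1})$ if $X\in A_{k+1}$, and $(Z,V)\triangleq(X,U)$ otherwise. Condition on $X\in A_k$. By the induction hypothesis, which is vacuous at the highest level, $Z\sim\pi_k$ and $V$ is an independent uniform variable. Also $Z\in A_{k+1}$ exactly when $X\in A_{k+1}$.

By reversibility, $\xi=(\xi_0,\dots,\xi_n)$ is a stationary path of $K_k$ for every value of $J$. Hence $\xi$, $J$ and $V$ are independent. With $t_k\triangleq\min(t,u_{k+1})$, we have
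$$W_k=\frac1n\sum_{i=1}^n\Bigl[\mathbb 1\{t_k(\xi_i)>t_k(\xi_J)\}+V\,\mathbb 1\{t_k(\xi_i)=t_k(\xi_J)\}\Bigr].$$
For $X\notin A_{k+1}$ this is the definition of $W_k$. For $X\in A_{k+1}$ the first indicator vanishes and the right side is $r_kW_{k+1}$. In other words, the p-value from the level above serves as the tie-breaker.

Given $\xi$, consider a group of $c$ tied indices with $a$ indices strictly above it. It contains $J$ with probability $c/n$, and then $W_k$ is uniform on $(a/n,(a+c)/n)$. These intervals tile $(0,1)$. So $W_k$ is uniform and independent of $\xi$, and in particular of $Y_k=\xi_0\sim\pi_k$.

If there is no highest level, delete the levels above $u_m$. This changes nothing unless $X\in A_{m+1}$, and $P(A_{m+1})\to0$ as $m\to\infty$.

Finally, set $W_k\triangleq1$ when $X\notin A_k$, and let $\alpha<1$. The events $\{W_k\le\alpha\}$ have probability $\alpha P(A_k)\le\alpha$ and increase as $k$ decreases. Their union contains $\{p_*\le\alpha\}$. ∎

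### A.2 Proof of Theorem 2

Let $\mathcal E_k$ be defined like $\mathcal E$, with $K_k$ in place of $K$. The first lemma is a version of Agmon's estimate for the confined chain.

**Lemma 9.** *Let $0\le k<m$, $c\ge1$ and $\ell>0$, with $c^2v(u_{k+1})\le(u_{k+1}-u_k)^2\ell$. Let $g\in L^2(P)$ vanish off $A_k$, and suppose $\lambda(\{g\ne0\}\cap\{t>u_k\})\ge\ell$. Then*
$$\|g\mathbb 1_{A_{k+1}}\|\le ce^{1-c}\|g\|+c\sqrt{\mathcal E_k(g)/\ell}.$$

*Proof.* Put $\theta\triangleq(c-1)/(u_{k+1}-u_k)$ and
$$\phi\triangleq\exp\bigl\{\theta\,(\min(t,u_{k+1})-u_k)_+\bigr\}-1.$$
Then $\phi=0$ on $\{t\le u_k\}$, and $1+\phi\le e^{c-1}$ with equality on $A_{k+1}$. Convexity of the exponential gives
$$(\phi(y)-\phi(z))_+\le\theta\,(1+\phi(y))\bigl(\min\{t(y),u_{k+1}\}-t(z)\bigr)_+.$$
Label each pair of states so that $\phi(y)\ge\phi(z)$, and write
$$g(y)\phi(y)-g(z)\phi(z)=g(y)\{\phi(y)-\phi(z)\}+\phi(z)\{g(y)-g(z)\}.$$
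Take $L^2$ norms under the symmetric measure $\frac12P(dy)K(y,dz)$. The first term has norm at most
$$\theta\sqrt{v(u_{k+1})}\,\|g(1+\phi)\|\le(1-1/c)\sqrt\ell\,\|g(1+\phi)\|.$$
The second term vanishes unless $y$ and $z$ are distinct points of $A_k$, where $K$ and $K_k$ agree. Its norm is therefore at most $e^{c-1}\sqrt{\mathcal E_k(g)}$.

The left side has norm $\sqrt{\mathcal E(g\phi)}$. By the assumption on the escape rate, this is at least $\sqrt\ell\,\|g\phi\|\ge\sqrt\ell\,(\|g(1+\phi)\|-\|g\|)$. Rearranging,
$$c^{-1}\|g(1+\phi)\|\le\|g\|+e^{c-1}\sqrt{\mathcal E_k(g)/\ell}.$$
Now use $\|g(1+\phi)\|\ge e^{c-1}\|g\mathbb 1_{A_{k+1}}\|$. ∎

Next we cut the entropy into slices. Let $a_0\triangleq0$ and $a_i\triangleq4^i$ for $i\ge1$. For $z\ge0$, let $[z]_i$ be the point of $[a_i,a_{i+1}]$ nearest to $z$, and put $G_i(z)\triangleq\sqrt{[z]_i}-\sqrt{a_i}$. Then
$$\sum_iG_i(z)^2\le z\le5\sum_iG_i(z)^2.\tag{4}$$
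The first inequality holds because $\sum_iG_i(z)=\sqrt z$. For the second, let $z\in[a_j,a_{j+1}]$. Then $\sqrt z\le G_j(z)+2G_{j-1}(z)$, with $G_{-1}\triangleq0$, and Cauchy–Schwarz applies.

Define the nonnegative convex functions
$$\Psi_0(z)\triangleq\int_0^4(y-z)_+\frac{dy}y,\qquad\Psi_i(z)\triangleq\int_{a_i}^{a_{i+1}}(z-y)_+\frac{dy}y\quad(i\ge1).$$
Thus $\Psi_i''(z)=1/z$ on $(a_i,a_{i+1})$, and $\Psi_i''=0$ outside $[a_i,a_{i+1}]$. For $z\ge0$ and $z'>0$, write $\zeta=[z]_i$ and $\zeta'=[z']_i$. The integral form of Taylor's remainder gives
$$\begin{aligned}\Psi_i(z)-\Psi_i(z')-\Psi_i'(z')(z-z')&\ge\int_{\zeta'}^{\zeta}(\zeta-y)\frac{dy}y=\zeta\log\frac\zeta{\zeta'}-\zeta+\zeta'\\&\ge\{G_i(z)-G_i(z')\}^2,\end{aligned}\tag{5}$$
where the last step uses $\log w\ge2(1-w^{-1/2})$.

Put $\Lambda_0\triangleq\Lambda(1/2)$ and $\Lambda_i\triangleq\Lambda(2\cdot4^{-i})$ for $i\ge1$. These are positive because $\tau(\mu)<\infty$. For a probability density $f$, define
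$$\Phi(f)\triangleq\sum_{i\ge0}\frac1{\Lambda_i}\int\Psi_i(f)\,dP.$$
This functional is nonnegative and convex. By Jensen's inequality, it cannot increase under a $P$-preserving Markov kernel. Since $\Psi_0\le4$ and $\Psi_i(z)\le(\log4)\,z\,\mathbb 1\{z>a_i\}$ for $i\ge1$,
$$\Phi(d\mu/dP)\le4\tau(\mu).\tag{6}$$

**Lemma 10.** *Let $0\le k<m$, and let $f$ be a probability density that vanishes off $A_k$, with $\Phi(f)<\infty$. Then*
$$\int_{A_{k+1}}f\,dP\le20b^2e^{2-2b_k}+10b^2\{\Phi(f)-\Phi(K_kf)\}.$$

*Proof.* We may assume $b_k\ge1$, since otherwise the right side exceeds one. Put $f'\triangleq K_kf$ and
$$g_i\triangleq\sqrt{G_i(f)^2+G_i(f')^2},\qquad\Delta_i\triangleq\int\{\Psi_i(f)-\Psi_i(f')\}\,dP.$$
Apply (5) to the values $f(z)$ and $f'(y)$, and integrate against $K_k(y,dz)$. The linear term vanishes. If $f'(y)=0$, then $f=0$ almost everywhere for $K_k(y,\cdot)$, and the resulting inequality is trivial. Integrating over $y$ gives
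$$\Delta_i\ge\iint\{G_i(f(z))-G_i(f'(y))\}^2P(dy)K_k(y,dz).$$
The reverse triangle inequality in $\mathbb R^2$ gives
$$\{g_i(y)-g_i(z)\}^2\le\{G_i(f(y))-G_i(f'(z))\}^2+\{G_i(f'(y))-G_i(f(z))\}^2.$$
By reversibility, it follows that $\mathcal E_k(g_i)\le\Delta_i$.

Each $g_i$ vanishes off $A_k$. The set $B_i\triangleq\{g_i\ne0\}\cap\{t>u_k\}$ has probability at most $1/2$. For $i\ge1$ it lies in $\{f>4^i\}\cup\{f'>4^i\}$, so its probability is at most $2\cdot4^{-i}$. Hence $\lambda(B_i)\ge\ell_i\triangleq\max\{\lambda(u_k),\Lambda_i\}$. Apply Lemma 9 with $c=b_k$ and $\ell=\ell_i$, and square:
$$\int_{A_{k+1}}g_i^2\,dP\le2b^2e^{2-2b_k}\|g_i\|^2+2b^2\Delta_i/\Lambda_i.$$
(If $\Lambda_i=\infty$, then $g_i=0$ almost everywhere and this is trivial.) By (4), $f\le5\sum_ig_i^2$ and $\sum_i\|g_i\|^2\le2$. Summing over $i$ proves the lemma. ∎

We can now prove the theorem. Let $f_k$ be the density of $Y_k$ when $X\sim\mu$. By Theorem 1, the kernel taking $X\in A_m$ to $Y_m$ preserves $\pi_m$. So (6) gives $\Phi(f_m)\le4\tau(\mu)$.

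Fix $k<m$. Given $J$, the state $\xi_i$ has density $K_k^{|i-J|}f_{k+1}$. Therefore
$$f_k=\frac1n\sum_{j=1}^nK_k^jf_{k+1},\qquad\mathrm E\,r_k=\sum_{j=0}^{n-1}\omega_j\int_{A_{k+1}}K_k^jf_{k+1}\,dP.$$
Here $\omega_j\le2(n-j)/n^2$ is the probability that two independent uniform indices in $\{1,\dots,n\}$ are at distance $j$.

The sequence $\Phi_j\triangleq\Phi(K_k^jf_{k+1})$ is nonincreasing. Summation by parts and convexity give
$$\sum_{j=0}^{n-1}\omega_j(\Phi_j-\Phi_{j+1})\le\frac2{n^2}\sum_{j=1}^n(\Phi_0-\Phi_j)\le\frac2n\{\Phi(f_{k+1})-\Phi(f_k)\}.$$
Lemma 10 now yields
$$\mathrm E\,r_k\le20b^2e^{2-2b_k}+\frac{20b^2}n\{\Phi(f_{k+1})-\Phi(f_k)\}.$$
The differences in braces are nonnegative, and they telescope to at most $4\tau(\mu)$. Thus
$$\mathrm E\Bigl[\frac1m\sum_{k=0}^{m-1}e^{2b_k}r_k\Bigr]\le20e^2b^2+\frac{80b^2e^{2b}\tau(\mu)}{mn}\le230b^2.$$
Markov's inequality and the inequality of arithmetic and geometric means finish the proof. ∎

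### A.3 Proof of Corollaries 3 and 4

Put $I\triangleq2\int_{u_*}^s\kappa$. Choose $b\ge1$ with $(2/b)\log(230b^2/\beta)\le\varepsilon$. We take $C\ge e^{4b}$, so we may assume $I>4b$. Let $h$ be the power of two with $b/2<h\kappa(s)\le b$.

Since $I\le2(s-u_*)\kappa(s)$, we have $s-u_*>2h$. Label the points of $h\mathbb Z$ in $[u_*,s]$ as $u_0<\dots<u_m$, where $m\ge1$. The numbers $b_k\triangleq h\kappa(u_k)$ satisfy the hypotheses of Theorem 2. Monotonicity of $\kappa$ gives
$$\sum_{k<m}b_k\ge\int_{u_*}^{u_{m-1}}\kappa\ge I/2-2b.$$
Concavity gives $I\ge(s-u_*)\kappa(s)$, so $m\le2I/b$.

Let $n\ge1$ be the least power of two with $mn\ge e^{2b}\tau(x)$. By Theorem 2, with probability at least $1-\beta$, the p-value after level $0$ is at most $e^{4b}e^{-(1-\varepsilon)I}$. If $n\ge2$, the cost is $(m+1)n\le4e^{2b}\tau(x)$. If $n=1$, every $r_k$ equals one. The bound is then at least one, and it holds without taking any steps. This proves Corollary 3.

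For Corollary 4, write $\bar t\triangleq\int t\,dP$ and note that $v(s)\le v$. We treat the two terms of (1) separately. In each case the claim is trivial if $s\le u_*$, because that term is then at most $2$.

Since $\mathcal E(t)\le v$, we have $\operatorname{Var}(t)\le v/\gamma$. Put $y\triangleq(u-\bar t)\sqrt{\gamma/v}$. For $y>0$, Cantelli's inequality gives $P(t>u)\le1/(1+y^2)$, so (2) gives $\lambda(u)\ge\gamma y^2/(1+y^2)$. Take $u_*$ at $y=1$ and
$$\kappa(u)=\sqrt{\gamma/v}\;y/\sqrt{1+y^2}.$$
Then $I\ge2\sigma\sqrt{\gamma/v}-3$.

For the second term we use Herbst's argument. For $\theta>0$, convexity and reversibility give $\mathcal E(e^{\theta t/2})\le(\theta^2v/4)\int e^{\theta t}dP$. The log-Sobolev inequality then says that $\theta^{-1}\log\int e^{\theta t}dP$ has derivative at most $v/(4\rho)$. Integrating and applying Chernoff's bound, we obtain $P(t>u)\le\exp\{-\rho(u-\bar t)^2/v\}$ for $u\ge\bar t$. By (2), we may take $\kappa(u)=\rho(u-\bar t)/v$ and $u_*=\bar t+\sqrt{v/\rho}$. Then $I=\rho\sigma^2/v-1$. ∎

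### A.4 Proof of Theorem 5

Condition on $t(X)\ge s$. By Theorem 1, the input to level $m-1$ has distribution $P(\cdot\mid t\ge s)$. Redefine $A_m\triangleq\{t\ge s\}$, and redefine $\pi_m$ accordingly. Let $r_k'$ be the fraction of $\xi_1,\dots,\xi_n$ at level $k$ that lie in $A_{k+1}$. Then $p_*\le V\triangleq\prod_{k<m}r_k'$, and $\prod_{k<m}q_k=\alpha$. We claim that
$$\mathrm E(\alpha/V)\le1,\qquad\mathrm E(V/\alpha)\le e^\delta.\tag{7}$$

Fix $k$, and write $q=q_k$ and $r=r_k'$. Let $\mathrm E_0$ denote expectation when the input to level $k$ has distribution $\pi_k$, so that $\xi$ is stationary and independent of $J$. For an input $Z\sim\pi_{k+1}$ and any function $g\ge0$,
$$\mathrm E\frac{g(\xi_0)}r=\frac1q\,\mathrm E_0\bigl[\mathbb 1\{r>0\}g(\xi_0)\bigr]\le\frac1q\int g\,d\pi_k.$$
Iterating over the levels gives the first part of (7). This part is Neal's (2005) argument.

For the second part, define $\mathcal T_k:L^2(\pi_k)\to L^2(\pi_{k+1})$ by $\mathcal T_kg(y)\triangleq\mathrm E(r\,g(\xi_0)\mid Z=y)$. Then $\mathrm EV=\int\mathcal T_{m-1}\cdots\mathcal T_01\,d\pi_m$.

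Let $g$ have unit norm in $L^2(\pi_k)$. Let $F$ vanish off $A_{k+1}$ and have unit norm in $L^2(\pi_{k+1})$. With $\bar F\triangleq n^{-1}\sum_{i=1}^nF(\xi_i)$,
$$\int F\,\mathcal T_kg\,d\pi_{k+1}=q^{-1}\mathrm E_0[\bar Fr\,g(\xi_0)]\le q^{-1}\bigl(\mathrm E_0[\bar F^2r^2]\bigr)^{1/2}.$$
By the spectral theorem, an average of $n$ consecutive values of a function along a stationary path has variance at most $\eta\triangleq2/(n\gamma_k)$ times the variance of one value. Hence $\bar F$ and $r$ each have variance at most $\eta q$. Their means satisfy $|\mathrm E_0\bar F|\le q$ and $\mathrm E_0r=q$. It follows that $|\mathrm E_0[\bar Fr]|\le q^2+\eta q$. Since $0\le r\le1$, the identity
$$\bar Fr-q\,\mathrm E_0\bar F=(\bar F-\mathrm E_0\bar F)\,r+(r-q)\,\mathrm E_0\bar F$$
shows that $\bar Fr$ has variance at most $4\eta q$. Therefore
$$\mathrm E_0[\bar F^2r^2]\le(q^2+\eta q)^2+4\eta q\le q^4e^{6\eta/q^3}.$$
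So $\mathcal T_k$ has norm at most $q\,e^{3\eta/q^3}$. Multiplying these norms proves (7).

Because $e^c+e^{-c}-2\ge c^2$, (7) and Markov's inequality give
$$\Pr(V>\alpha e^c)\le\min\{e^{\delta-c},\ (e^\delta-1)/c^2\}\qquad(c>0).$$
Take $c=\delta+\sqrt{2\delta/\beta}$. The first bound is at most $\beta$ when $\delta\ge1$, and the second is at most $\beta$ when $\delta\le1$. ∎

### A.5 Proof of Theorem 6

For $\theta\in[1/4,2]$, let $K^\theta$ move down by one with probability $4\bar\gamma$ and up by one with probability $4\bar\gamma\theta$. Moves that would leave $S$ are suppressed, and otherwise the chain stays put. It stays put with probability at least $1/4$, and it is reversible with respect to $P^\theta(i)\propto\theta^i$.

The pair in the theorem has $\theta=1/4$. The claims about $v$ and $q_k$ are immediate. For the gaps, note that
$$\sqrt{P(i)}\,|g(i)-g(k)|\le\sum_{k<j\le i}2^{-(i-j)}\sqrt{P(j)}\,|g(j)-g(j-1)|.$$
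Young's convolution inequality gives $\sum_{i\ge k}P(i)\{g(i)-g(k)\}^2\le\mathcal E_k(g)/\bar\gamma$. Hence $\gamma_k\ge\bar\gamma$.

For every state $i$, the chi-squared divergence of $K^{1/4}(i,\cdot)$ from $K^\theta(i,\cdot)$ is at most
$$\chi_\theta\triangleq4\bar\gamma(\theta-1/4)^2(1+1/\theta).$$
Fix $X=m$. Conditioning on successive draws, the likelihood ratio of the whole transcript has second moment at most $e^{T\chi_\theta}$ under $K^\theta$. By Cauchy–Schwarz, the procedure rejects $X=m$ under $K^\theta$ with probability at least $e^{-T\chi_\theta}/4$. Its validity for $(P^\theta,K^\theta)$ therefore forces
$$\alpha\ge\tfrac14P^\theta(m)\,e^{-T\chi_\theta}.$$

For $\theta=2$ we have $P^\theta(m)\ge1/2$ and $\chi_\theta\le20\bar\gamma$. This gives the first inequality.

For $\theta=e^\eta/4$ with $0\le\eta\le\log2$, we have $P^\theta(m)\ge\theta^m/2\ge p(m)e^{\eta m}/2$ and $\chi_\theta\le4\bar\gamma\eta^2$. Thus
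$$\log\{8\alpha/p(m)\}\ge\eta m-4\bar\gamma T\eta^2.$$
Taking $\eta=\min\{\log2,\ m/(8\bar\gamma T)\}$ gives the second inequality. ∎

## Appendix B. Details for the applications

### B.1 Proof of Proposition 7

Let $\pi$ be the probability that a given row sum is at least $d/2+s$. Moderate deviations for the binomial distribution give $\log(1/\pi)\sim\ell$. So $M\pi\to0$, $p(x)\sim M\pi$, and $\log(1/p(x))\sim\ell-\log M$.

Let $B$ be the event that the first row sum is at least $d/2+s$. The confined chain can leave $B$ only if another row also reaches this value. Its Dirichlet form at $\mathbb 1_B$, taken with respect to $P$, is therefore at most $P(B)M\pi$. Also $P(B\mid t\ge s)\le1/(2-\pi)\le2/3$. Hence the gap is at most $3M\pi\le4p(x)$.

To bound the escape rates, fix $\eta\in(0,1/5)$ and define $u_*>0$ by $2u_*^2/d=\log M+\eta^{-2}$. For $u\ge u_*$, let $H$ be the set of rows whose sum exceeds $d/2+u$. By Hoeffding's inequality, $H$ has probability at most $e^{-2u^2/d}\le\eta^2/M$. In particular, $P(t>u_*)\le1/2$. Put
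$$\theta\triangleq2u^2/d-\log(1/\eta)\ge(1-\eta)\,2u^2/d.$$

The chain on a single row has gap $1/d$ and log-Sobolev constant $1/(2d)$. Denote its Dirichlet form by $\mathcal E'$. For a function $g$ of one row, let $g_0$ be $g$ minus its mean. The variational formula for entropy, applied to $\theta\mathbb 1_H$, gives
$$\theta\int_Hg_0^2\le\operatorname{Ent}(g_0^2)+\log(1+\eta)\int g_0^2\le(2+\eta)\,d\,\mathcal E'(g).$$
Since $g^2\le(1+1/\eta)(g-g_0)^2+(1+\eta)g_0^2$, we obtain
$$\int_Hg^2\le\frac{2\eta}M\int g^2+\frac{2d(1+\eta)^2}\theta\,\mathcal E'(g).$$

Now let $g$ be a function of the whole matrix that vanishes off $\{t>u\}$. Apply the last display to each row, integrate over the other rows, and sum. This gives
$$(1-2\eta)\|g\|^2\le2Md(1+\eta)^2\mathcal E(g)/\theta,$$
and hence $\lambda(u)\ge(1-5\eta)u^2/(Md^2)$.

A step can lower $\min(t,s)$ only by one. This requires $t\le s$, and it requires that a one in a given maximal row be reset to zero. So $v(s)\le(1+2s/d)/(4M)$. Corollary 3 therefore applies with $\kappa(u)=2cu/d$, where $c^2=(1-5\eta)/(1+2s/d)$, and
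$$2\int_{u_*}^s\kappa=c\,(\ell-\log M-\eta^{-2}).$$
Take $\eta$ small, and use $\varepsilon/2$ in the corollary. The cost follows from (3), with $\rho=1/(2Md)$ and $D=Md\log2$. ∎

### B.2 Proof of Proposition 8

Here $\rho=1/(2d)$ and $v\le1/2$. By Hoeffding's inequality, $P(t_z>0)\le e^{-d/8}$, so the null mean of $t_z$ is less than one. Hence $L\ge d/16-1/2$. The claim about the descent follows from Corollary 4, (3) and symmetry in $z$.

For (a), the bound is trivial unless $T\le2^{d-1}$. Run the procedure with observed value $d/4$, answering every query with $0$. Let $\mathcal Q$ be the random set of queried points, and let $\beta_0$ be the probability of rejection. If $z$ is uniform, then $t_z$ vanishes on $\mathcal Q$ except with probability at most $Te^{-d/8}$. So the rejection probability, averaged over $z$, is at most $\beta_0+Te^{-d/8}$.

Now consider a random statistic that independently equals $d/4$ at each point with probability $1/(T+1)$, and equals $0$ otherwise. Let $X\sim P$. The run just described occurs whenever $X\notin\mathcal Q$, $t(X)=d/4$, and $t$ vanishes on $\mathcal Q$. Validity gives
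$$\alpha\ge\beta_0\,(1-T2^{-d})\,\frac1{T+1}\Bigl(1-\frac1{T+1}\Bigr)^T\ge\frac{\beta_0}{2e(T+1)},$$
which proves (a).

For (b), the corrected p-value satisfies $\widehat p_*\ge P(X)/\{(N+1)Q(X)\}$. Let $z$ be uniform. Except with probability $Te^{-d/8}$, the proposal equals the one computed from all-zero answers, which is independent of $z$. For that proposal, Markov's inequality shows that $P(z)/Q(z)\le(N+1)\alpha$ with probability at most $(N+1)\alpha$. ∎
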